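# Democratic Budgeting with Transitive Voters: An ETH Lower Bound and a Quasi-polynomial Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Shapiro and Talmon turn rankings of budget items into a budget from the Smith set, and hence into the Condorcet-winning budget when there is one, in polynomial time. Their voters compare budgets by the minmax extension, which is not transitive. The only transitive strict preference containing it is the lexicographic one. We study the price of their guarantee for such voters, with distinct items, costs in binary, and votes listed one by one.

Under the Exponential Time Hypothesis (ETH), no Condorcet-consistent algorithm runs in time $2^{O(\log^{3-\delta}N)}$, where $N$ is the input length and $\delta>0$ is fixed. Unconditionally, we give a deterministic Smith-consistent algorithm that runs in time $2^{(\log N)^{O(1)}}$. Thus, under ETH, the problem is neither polynomial-time solvable nor NP-hard.

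## 1. Introduction

A body that decides on a budget can ask its members to rank the proposed items, but hardly to rank all possible budgets. To apply majority rule to budgets, it has to infer the latter preferences from the former. The more it infers, the more majorities it has to respect.

Shapiro and Talmon [1] infer little. Their voter prefers one budget to another if every item she gains is ranked above every item she loses. For these *minmax* preferences, their polynomial-time algorithm SBA is Smith-consistent. They describe the definition as conservative, and it is natural to ask whether their theorem survives a stronger one.

The most basic strengthening is transitivity. A voter with the ranking $y\succ x\succ z$ prefers $\{y,z\}$ to $\{y\}$ and $\{y\}$ to $\{x\}$, yet is not counted as preferring $\{y,z\}$ to $\{x\}$. Counting such comparisons gives exactly the lexicographic order. SBA can then miss a Condorcet winner, already with three items and three voters.

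We show how far the theorem can be carried over. For $n$ explicitly listed votes, $m$ distinct items with costs in binary, and input length $N$:

1. Under ETH, no Condorcet-consistent algorithm for lexicographic voters runs in time $2^{O(\log^{3-\delta}N)}$, for any fixed $\delta>0$ (Theorem 1).
2. A Smith-consistent algorithm for these voters runs in time $2^{O(\log^{13}n\,\log^2m)}N^{O(1)}$ (Theorem 2).

The lower bound holds for the weaker consistency requirement, and the algorithm meets the stronger one. Both bounds are quasi-polynomial, though their exponents do not match.

The two results concern the same question: how closely can majority comparisons follow costs? A subexponential electorate can follow them well enough to solve a subset-sum problem. But every electorate fails on a certain configuration whose size is polylogarithmic in the number of voters, and the algorithm uses these failures to discard partial budgets.

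### 1.1 Related Work

The closest work is [1]. Condorcet committees, where costs are equal, go back to Fishburn [2]; Sekar et al. [3] give algorithms for Condorcet-consistent selection of bundles of a fixed size. The lexicographic extension is standard in participatory budgeting [4], and Lang et al. [5] aggregate conditionally lexicographic preferences over several issues.

Verifying a Condorcet winner, or deciding whether one exists, is hard for committees [6], matchings [7], and coalition structures [8]. A Condorcet-consistent algorithm need not solve either problem. We are aware of no earlier superpolynomial lower bound, and no earlier quasi-polynomial algorithm, for the problem studied here.

Several techniques are borrowed: (1) Lemma 2 adapts the Chebyshev construction of Klivans and Servedio for decision lists [9]; (2) Lemma 3 is a form of approximate min-wise independence [10]; (3) Lemma 4 adapts Beigel's lower bound for ODD-MAX-BIT [11]; and (4) Lemma 6 uses the minimax-and-sampling argument known from sample compression [12].

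## 2. Preliminaries

We write $[k]=\{1,\dots,k\}$, and $\log$ has base 2. Besides the minimax theorem and Hoeffding's inequality, we use the following facts.

- **ETH.** The hypothesis says that, for some $a>0$, 3-SAT on $v$ variables has no deterministic $O(2^{av})$-time algorithm. It implies that there is no $2^{o(v+u)}$-time algorithm, where $u$ is the number of clauses [13].
- **Sauer–Shelah lemma** [14]. A family of more than $(m+1)^b$ subsets of an $m$-element set *shatters* some $b$-element set $Z$: every subset of $Z$ is the intersection of $Z$ with a member.
- **Markov's inequality.** A real polynomial of degree at most $h$ with absolute value at most $w$ on $[0,1/2]$ has derivative of absolute value at most $4h^2w$ there.
- **Chebyshev polynomials.** The Chebyshev polynomial $C_r$ has degree $r$ and integer coefficients of total absolute value at most $3^r$. It satisfies $|C_r|\le1$ on $[-1,1]$ and $C_r(1+r^{-2})\ge2$.

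## 3. The Model

An instance consists of a proposal $P$ of $m\ge2$ items with positive integer costs $c_x$, an integer limit $\ell\ge0$, and a list of $n\ge2$ votes, each a linear order of $P$. Numbers are in binary, and $N$ is the length of the instance. A *budget* is a set $B\subseteq P$. It is *feasible* if its total cost $c(B)$ is at most $\ell$. We omit the previous budget, which SBA uses only to break ties.

**Definition 1 (Prefers).** Let $B\ne B'$. A vote *minmax-prefers* $B$ to $B'$ if $B\setminus B'$ is nonempty and all its items are ranked above all items of $B'\setminus B$. It *lexicographically prefers* $B$ to $B'$ if its highest item in $B\triangle B'$ belongs to $B$.

**Lemma 1 (Transitive voters are lexicographic).** *On the feasible budgets, lexicographic preference is the transitive closure of minmax preference, and is the only strict partial order containing it.*

*Proof.* Lexicographic preference is a strict total order containing minmax preference. Suppose that the highest item $x$ of $B\triangle B'$ lies in $B$. Then $B''=(B\cap B')\cup\{x\}\subseteq B$ is feasible and is minmax-preferred to $B'$. Further, $B$ either equals $B''$ or is minmax-preferred to it. This identifies the closure. Uniqueness follows since a total order cannot be enlarged. ∎

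Until Section 6, all preferences are lexicographic.

**Definition 2 (Dominance, consistency).** A budget *dominates* another if more than half of the votes prefer it. A *Condorcet winner* is a feasible budget that dominates every other feasible budget. A nonempty set of feasible budgets is *dominant* if each member dominates each feasible nonmember. Dominant sets are nested, and the smallest is the *Smith set*. An algorithm is *Condorcet-consistent* if it returns the Condorcet winner whenever there is one, and *Smith-consistent* if it always returns a member of the Smith set.

We call these members *Smith budgets*. Directly from the definition:

$$\text{if a Smith budget fails to dominate a feasible }B'\text{, then }B'\text{ is a Smith budget.}\tag{1}$$

**Example 1.** Let $x$ cost 2, let $y$ and $z$ cost 1, and let $\ell=2$. The votes are $y\succ x\succ z$, $\;z\succ x\succ y$, and $x\succ y\succ z$. Item $x$ beats each other item, so SBA returns $\{x\}$. The Condorcet winner is $\{y,z\}$.

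### 3.1 Changes and Margins

A *change* is a vector $d\in\{-1,0,1\}^P$, with cost $c(d)=\sum_xc_xd_x$. A *part* of $d$ is obtained by setting some of its coordinates to zero.

For a sequence $\pi$ of distinct items, let $f_\pi(d)$ be the first nonzero coordinate of $d$ along $\pi$, or 0 if there is none. The *margin* of $d$ is
$$M(d)=\sum_{\text{votes }v}f_v(d).$$
Thus $M(-d)=-M(d)$, and $B$ dominates $B'$ exactly when $M(1_B-1_{B'})>0$.

## 4. A Lower Bound for Condorcet-consistent Budgeting

We reduce from Exact Hitting Set: given nonempty sets $S_i\subseteq P$ of size at most 3, decide whether some $B\subseteq P$ meets each of them exactly once.

Recall the standard linear reduction from 3-SAT. Each variable gives a set $\{x,\bar x\}$. Each clause $x\vee y\vee z$ gives four new items and the sets $\{\bar x,a_1,a_2\}$, $\{y,a_2,a_3\}$, $\{\bar z,a_3,a_4\}$. By adding unused items and repeating sets, we may assume that there are $m=r^3$ items and $m$ sets, with $r\ge2$. Under ETH, this problem has no $2^{o(m)}$-time algorithm.

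Our task is to make a solution the Condorcet winner using only $2^{O(r\log^2r)}$ votes. The first lemma supplies the beginnings of the votes, and the second supplies their endings.

**Lemma 2 (Detecting the first violation).** *In time $2^{O(r\log^2r)}$ one can construct sequences $\pi_1,\dots,\pi_H$ with the following property. Let $B^*$ be an exact hitting set, let $|B|=|B^*|$, and let $d=1_{B^*}-1_B$.*

1. *If $B$ is an exact hitting set, then $\sum_jf_{\pi_j}(d)=0$.*
2. *If $B$ is not, and the first $S_i$ with $|B\cap S_i|\ne1$ is disjoint from $B$, then $\sum_jf_{\pi_j}(d)\ge1$.*

*Proof.* We construct a polynomial with these properties, and then express it by sequences.

**The polynomial.** Let $\alpha_x=1-|d_x|$, and put
$$\phi_i=\sum_{x\in S_i}d_x,\qquad \psi_i=\sum_{x\in S_i}(1-\alpha_x)\prod_{y\in S_i\setminus\{x\}}\alpha_y .$$
Thus $\psi_i$ indicates that exactly one item of $S_i$ is in the support of $d$.

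Cut $[m]$ into $r$ consecutive blocks of length $r^2$. Let $\beta(i)$ be the number of the block of $i$, and let $z_i$ be the sum of $\psi_{i'}$ over the indices $i'<i$ in that block. With $p=\lceil\log(12m)\rceil$, define
$$q(z)=\Big(r^{2r}\,C_r\big(\tfrac{r^2+1-z}{r^2}\big)\Big)^p,\qquad \Phi=\sum_{i=1}^m(12m)^{r-\beta(i)}q(z_i)\,\phi_i .$$
The polynomial $q$ has integer coefficients, $q(0)>0$, and $|q(z)|\le q(0)/(12m)$ for $1\le z\le r^2$.

In case 1, every $\phi_i$ vanishes, so $\Phi=0$. In case 2, let $i$ be the first violated index. Then $\phi_i=\psi_i=1$, while $\phi_{i'}=\psi_{i'}=0$ for $i'<i$. The earlier summands vanish, and summand $i$ equals $E=(12m)^{r-\beta(i)}q(0)$. A later index either has $z_{i'}\ge1$ or lies in a later block, so its summand has absolute value at most $3E/(12m)$. Hence $\Phi$ is a positive integer.

**The sequences.** For $A\subseteq P$, write $t_{A,x}=d_x\prod_{y\in A}\alpha_y$. This vanishes if $x\in A$. Expanding $\Phi$ and using $\alpha_y^2=\alpha_y$ gives a sum of $m^{O(rp)}$ terms $\pm t_{A,x}$, with repetitions, each having $|A|\le3rp$.

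We claim that, on changes with $\sum_xd_x=0$, each term $\pm t_{A,x}$ with $|A|=a$ is a sum of at most $(2m^2)^{a+1}$ functions $f_\pi$. For $A=\{y_1,\dots,y_a\}$ and $x\notin A$, we have
$$t_{A,x}=f_{(y_1,\dots,y_a,x)}-\sum_{j=1}^at_{\{y_1,\dots,y_{j-1}\},y_j},\qquad -t_{A,x}=\sum_{y\ne x}t_{A,y}.$$
By induction on $a$, the first identity uses at most $1+a(2m^2)^a\le2m(2m^2)^a$ functions. The second multiplies this bound by at most $m$, which proves the claim.

Altogether we obtain $m^{O(rp)}=2^{O(r\log^2r)}$ sequences, and the expansion takes time of the same order. ∎

For a nonzero vector $d$, let $\operatorname{mean}(d)$ be the average of its nonzero coordinates.

**Lemma 3 (Nearly neutral votes).** *Let $1/\varepsilon$ be a positive integer and let $\nu=32r^2/\varepsilon^2$. In time $2^{O(r^2\log r)}\nu^{O(1)}$ one can construct orders $\tau_1,\dots,\tau_\nu$ of $[r^2]$ such that every nonzero $d\in\{-1,0,1\}^{r^2}$ satisfies*
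$$\Big|\frac1\nu\sum_if_{\tau_i}(d)-\operatorname{mean}(d)\Big|\le\varepsilon .$$

*Proof.* Let $X_i(d)=f_{\tau_i}(d)-\operatorname{mean}(d)\in[-2,2]$ and $\lambda=\varepsilon/8$. For a uniformly random $\tau_i$, each $X_i(d)$ has expectation zero. So we can choose the orders one at a time, by exhaustive search, without increasing $\sum_d\prod_i(1+\lambda X_i(d))$. This sum of positive terms starts below $3^{r^2}$.

As $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, every $d$ satisfies
$$\frac1\nu\sum_iX_i(d)\le4\lambda+\frac{r^2\ln3}{\lambda\nu}\le\varepsilon .$$
Applying this to $-d$ gives the other inequality. ∎

**Theorem 1.** *Assume ETH and fix $\delta>0$. No Condorcet-consistent budgeting algorithm for lexicographic voters runs in time $2^{O(\log^{3-\delta}N)}$, even on instances with $m\le\log^3n$.*

*Proof.* Partition $P$ into groups $P_1,\dots,P_r$ of size $r^2$. We build an instance for each $\kappa\in\{0,\dots,r^2\}^r$. A *$\kappa$-solution* is an exact hitting set with $\kappa_j$ items in each $P_j$.

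**Costs.** Let $Q_1,\dots,Q_{r+m}$ be the list $P_1,\dots,P_r,S_1,\dots,S_m$, and set
$$c_x=\sum_{i:\,x\in Q_i}(m+1)^{r+m-i}.$$
The digits of $c(B)$ in base $m+1$ are the numbers $|B\cap Q_i|$. Let $\ell$ have the digits $(\kappa_1,\dots,\kappa_r,1,\dots,1)$. The budgets of cost exactly $\ell$ are the $\kappa$-solutions.

**Votes.** Take the sequences of Lemma 2, and put
$$W_j=(2H+1)(4m)^{r+1-j}\quad(j\in[r+1]),\qquad W=\sum_jW_j,\qquad \varepsilon=\frac1{2W}.$$
Take the orders of Lemma 3 for this $\varepsilon$, identifying each group with $[r^2]$.

A *bloc* is a list of $\nu$ votes. The $i$th vote of the bloc $U_j$ ranks the groups in the order $P_j,\dots,P_r,P_1,\dots,P_{j-1}$, and orders each group by $\tau_i$. The profile has $W$ blocs:

- $W_j$ copies of $U_j$, for each $j\in[r]$;
- for each $j\in[H]$, two copies of $U_1$ with $\pi_j$ moved to the top of every vote;
- one bloc of $\nu$ copies of an arbitrary vote $v_0$.

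The *score* of a bloc on $d\ne0$ is the average of $f_v(d)$ over its votes, so the scores sum to $M(d)/\nu$. The score of $U_j$ is within $\varepsilon$ of the mean of $d$ on the first group, in its order, on which $d$ is nonzero.

**The winner.** Suppose that a $\kappa$-solution exists, and let $B^*$ be the one that $v_0$ prefers most. Let $B\ne B^*$ be feasible and let $d=1_{B^*}-1_B$. We show that $M(d)>0$.

*First case: $|B\cap P_j|\ne\kappa_j$ for some $j$.* For the least such $j$, feasibility gives $|B\cap P_j|<\kappa_j$. So $U_j$ scores at least $1/m-\varepsilon$, and each $U_i$ with $i<j$ scores at least $-\varepsilon$. The remaining blocs number $\sum_{i>j}W_i\le W_j/(2m)$, and each scores at least $-1$. Therefore
$$M(d)/\nu\ge W_j/(2m)-1/2>0.$$

*Second case: $d$ sums to zero on every group.* Each $U_j$ then scores within $\varepsilon$ of zero. A bloc headed by $\pi_j$ scores within $\varepsilon$ of $f_{\pi_j}(d)$, since it behaves like $U_1$ when $d$ vanishes on $\pi_j$. Hence
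$$M(d)/\nu\ge2\sum_jf_{\pi_j}(d)+f_{v_0}(d)-1/2 .$$
If $B$ is a $\kappa$-solution, the sum is zero and $f_{v_0}(d)=1$. Otherwise, feasibility implies that $B$ misses the first set it violates, so the sum is at least 1. In both situations $M(d)>0$.

**Running time.** We run the assumed algorithm for every $\kappa$, and accept if some output is an exact hitting set. This decides Exact Hitting Set.

There are $2^{O(r\log r)}$ instances, each constructed in time $2^{O(r^2\log r)}$. Each has $n=\nu W\ge2^r$ votes, so $m\le\log^3n$, and has length $N=2^{O(r\log^2r)}$. The total time is $2^{o(r^3)}$, contradicting ETH. ∎

**Remark 1.** If votes may carry multiplicities written in binary, Condorcet-consistent budgeting is NP-hard. To see this, discard unused items and keep only the digits of $S_1,\dots,S_m$. Number the items within each set. Bloc $i$ has one vote for each permutation of $[3]$. That vote lists $S_i,S_{i+1},\dots$ cyclically, orders each set by the permutation, and skips repeated items. Give bloc $i$ multiplicity $2^{m+1-i}$, and add a single vote $v_0$.

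A bloc's score is now exactly the mean of $d$ on the first set, in its order, on which $d$ is nonzero. Compare a solution with a feasible budget whose first violation is at $i$. Bloc $i$ scores 1, earlier blocs score at least 0, and bloc $i$ outweighs all later blocs together with $v_0$. Between two solutions, only $v_0$ matters. So its favorite solution, if there is one, is the Condorcet winner.

## 5. A Quasi-polynomial Smith-consistent Budgeting Algorithm

For explicitly listed votes, Theorem 1 cannot be strengthened beyond a quasi-polynomial bound. Throughout this section,
$$h=\lceil\log n\rceil+5,\quad L=17h^2,\quad k=(h+1)L,\quad g=1+\lceil(h+1)\log k\rceil,\quad b=kg .$$
In particular, $b=O(h^4\log h)$.

**Definition 3 (Defensible).** A change is *defensible* if each of its parts with positive cost has positive margin.

For the analysis, fix a *cheapest* Smith budget $B^*$, and let $\sigma=1_{B^*}-1_{P\setminus B^*}$. Then $\sigma$ is defensible. Indeed, if $d$ is a part of $\sigma$ with $c(d)>0$, then $1_{B^*}-d$ represents a cheaper budget. That budget is outside the Smith set, so $B^*$ dominates it.

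The algorithm examines costs at finer and finer precision, keeping short lists that contain a portion of $B^*$. We first develop the reason that the lists stay short.

### 5.1 Majorities Cannot Follow Costs

**Definition 4 (Ladder).** A *ladder* in a change $d$ consists of $k$ parts $u_1,\dots,u_k$ of $d$ with disjoint supports, divided into levels $0,\dots,h$ of $L$ parts each. Writing $d_J=d-\sum_{j\in J}u_j$, we require that $(-1)^ic(d_J)>0$ for every nonempty $J\subseteq[k]$, where $i$ is the highest level occurring in $J$.

**Lemma 4 (Majorities fail on ladders).** *Every ladder has a nonempty $J$ with $c(d_J)M(d_J)\le0$.*

*Proof.* Suppose not. Then $(-1)^iM(d_J)\ge1$ whenever $i$ is the highest level in $J$. For $x\in[0,1/2]^k$, put each $j$ in $J$ independently with probability $x_j$, and let $F(x)=\mathbb E\,M(d_J)$. Clearly $|F|\le n$.

To evaluate $f_v(d_J)$, read the support of $d$ in the order $v$. On meeting a new part $u_j$, ask whether $j\in J$; the reading continues only if the answer is yes. Abort with value 0 after $h$ positive answers. The resulting value depends on at most $h$ indices, determined by $v$, and an abort has probability at most $2^{-h}$. Summing over the votes, $F$ is within $n2^{-h}\le1/32$ of a polynomial of degree at most $h$ throughout $[0,1/2]^k$.

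We show by induction that for each $i\le h$, some $x$ supported on levels $0,\dots,i$ has $(-1)^iF(x)\ge2^{i-1}$. For $i=h$ this contradicts $|F|\le n$.

For $i=0$, give all parts of level 0 probability $1/2$. Then $F\ge1-(n+1)2^{-L}\ge1/2$.

Given $x$ for level $i$, let $w=(-1)^iF(x)\ge1/2$. Let $G(p)$ be the value of $(-1)^iF$ when, in addition, all parts of level $i+1$ get probability $p\in[0,1/2]$. Any outcome that includes such a part contributes negatively, so $G(p)\le(1-p)^Lw$. In particular,
$$G\le w=G(0)\qquad\text{and}\qquad G(1/L)\le3w/8 .$$

Suppose that $G\ge-2w$ throughout $[0,1/2]$. The polynomial approximating $G$ has error at most $w/16$. So it is bounded in absolute value by $33w/16$, and it falls by at least $w/2$ between $0$ and $1/L$. Markov's inequality bounds that fall by
$$\frac{4h^2}{L}\cdot\frac{33w}{16}=\frac{33w}{68}<\frac w2,$$
a contradiction. Hence $G(p)<-2w$ for some $p$, completing the induction. ∎

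For $\rho>0$, a set $Z$ of items is *$\rho$-separated* if $|c(y)|>\rho$ for every nonzero change $y$ supported in $Z$.

**Lemma 5 (Separated sets give ladders).** *A $\rho$-separated set of $b$ items supports changes $y_1,\dots,y_k$ with disjoint supports and the following property. If $|c(d)|\le\rho$, then any disjointly supported parts $u_1,\dots,u_k$ of $d$ with $\sum_j|c(u_j)-c(y_j)|\le\rho$ form a ladder.*

*Proof.* Split the set into $k$ groups of $g$ items. Each group has $2^g\ge2k^{h+1}$ subset sums, pairwise more than $\rho$ apart. Cut their range into $k$ equal intervals and retain the sums in a most populated one. Do this $h+1$ times, each time using the range of the retained sums.

At least two sums remain, and each step divides the diameter by at least $k$. Reading the diameters backwards and omitting the smallest, we obtain numbers $w_0,\dots,w_h$ with $w_0>k\rho$ and $w_{i+1}\ge kw_i$. Each is the cost of a change supported in the group.

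For $i=0,\dots,h$ in turn, assign level $i$ to the $L$ unassigned groups with the smallest $w_i$. From each of them take a change of cost $(-1)^{i+1}w_i$. These are the $y_j$.

Let $\theta_i$ be the largest absolute cost at level $i$, and let $\theta_{-1}=\rho$. By the assignment rule, every absolute cost at level $i$ is at least $k\theta_{i-1}$. So, if the highest level in $J$ is $i$,
$$(-1)^{i+1}\sum_{j\in J}c(y_j)\ge(k-hL)\theta_{i-1}=L\theta_{i-1}>2\rho .$$
The left side differs from $(-1)^ic(d_J)$ by at most $2\rho$. ∎

### 5.2 Hints

Sets that are not separated support changes of nearly zero cost. We handle those by guessing a small amount of information about $B^*$.

**Definition 5 (Swap, span, hint).** Fix $\eta>0$.

- An *$\eta$-swap* is a pair $\{d,-d\}$ of nonzero changes, its *sides*, with at most $b$ nonzero coordinates and $|c(d)|\le\eta$. It is *live* if one side, its *true side*, is a part of $\sigma$.
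- The *$\eta$-span* of $S\subseteq P$ consists of the items $x$ with $|c_x-c(y)|\le b\eta$ for some change $y$, possibly zero, supported in $S$.
- An *$\eta$-hint* is a triple $(S,T,\omega)$, where $T$ is the $\eta$-span of $S$, and $\omega$ chooses a side of every $\eta$-swap whose support avoids $T$. It is *correct* if it chooses the true side of every such swap that is live.

**Lemma 6 (Few hints suffice).** *There is $s=O(b^3\log m)$ such that, given $\eta$, one can list $m^{O(s)}$ $\eta$-hints with $|S|\le s$, at least one of which is correct. The time is $m^{O(s)}$ times a polynomial in $N$ and the length of $\eta$.*

*Proof.* In a sequence of swaps, call an entry *isolated* if its support avoids the span of the union of the supports of the other entries. The isolated swaps form a set $I$ and have disjoint supports. Let $\omega_I$ choose their sides so that the sum of the chosen sides is defensible. We take the first such choice in a fixed order, or a fixed default if there is none, so $\omega_I$ depends only on the set $I$.

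**Few errors.** We claim that if all entries are live, then $\omega_I$ chooses fewer than $b$ false sides. The true sides have a defensible sum, so the default is not used.

Suppose that $\omega_I$ errs on $b$ swaps, with true sides $d_1,\dots,d_b$. Put $d=\sum_id_i$ and $\rho=b\eta$. Then $|c(d)|\le\rho$, and both $d$ and $-d$ are defensible, being parts of defensible changes.

Choose an item $x_i$ in the support of each $d_i$. By isolation, these items form a $\rho$-separated set. Take $y_1,\dots,y_k$ from Lemma 5. For each $x_i$ in the support of $y_j$, select a part of $d_i$:

- its coordinate $x_i$ alone, if $d_i$ and $y_j$ agree at $x_i$;
- all its other coordinates, otherwise.

Either way, the cost of this part is within $\eta$ of $(y_j)_{x_i}c_{x_i}$. Let $u_j$ be the sum of the parts selected for $y_j$. The total error is at most $b\eta=\rho$, so the $u_j$ form a ladder in $d$. Lemma 4 now contradicts the defensibility of $d$ or of $-d$.

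**Prediction.** A *sample* is a sequence of fewer than $4b$ swaps. To predict a side of a swap, append the swap to the sample. If it is isolated, follow $\omega_I$; otherwise abstain.

Suppose that live swaps exist, and draw $4b$ of them independently from any distribution. By the claim and symmetry, the first $4b-1$ predict a false side of the last with probability at most $1/4$. By the minimax theorem, there is a distribution over samples under which *each* live swap is mispredicted with probability at most $1/4$.

Let $t$ be the least odd integer above $8b\ln(2m+1)$, and draw $t$ independent samples. By Hoeffding's inequality, a given live swap is mispredicted by most of them with probability at most $e^{-t/8}$. There are at most $(2m+1)^b$ swaps. So, for some $t$ samples, this happens to no live swap.

**Enumeration.** For every $t$-tuple of samples, output the following hint. The set $S$ is the union of all their supports, and $\omega$ follows the majority of their predictions. No sample abstains on a swap that avoids the span of $S$, so one of these hints is correct. If there are no live swaps, all of them are correct.

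With $s=4b^2t$, we have $|S|\le s$ and at most $(2m+1)^s$ tuples. Finding $\omega_I$ by exhaustive search takes $2^{O(b^2)}$ evaluations of costs and margins. ∎

**Lemma 7 (Pruning).** *Let $(S,T,\omega)$ be an $\eta$-hint, let $D\subseteq P\setminus T$, and let $\mathcal L$ be a family of subsets of $D$. Simultaneously delete every $A\in\mathcal L$ for which one of the following holds:*

*(a) a side rejected by $\omega$ is a part of $1_A-1_{D\setminus A}$;*

*(b) some $A''\subseteq D$, differing from a member of $\mathcal L$ in at most $b$ items, has $c(A'')<c(A)$ and $M(1_A-1_{A''})\le0$.*

*Then at most $(m+1)^b$ survivors have their costs in any interval of length $\eta$. If the hint is correct, $B^*\cap D$ is not deleted.*

*Proof.* The last statement follows from correctness of the hint and defensibility of $\sigma$.

If too many survivors have costs in one interval, they shatter a set $Z$ of $b$ items. No $\eta$-swap is supported in $Z$, since some survivor would exhibit its rejected side. Thus $Z$ is $\eta$-separated.

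Take $y_1,\dots,y_k$ from Lemma 5. By shattering, there are survivors $A,A'$ in the interval such that $d=1_A-1_{A'}$ equals $\sum_jy_j$ on $Z$. As $|c(d)|\le\eta$, the $y_j$ form a ladder in $d$. Take $J$ from Lemma 4.

If $c(d_J)>0$, then $1_A-d_J=1_{A'}+\sum_{j\in J}y_j$ represents a set $A''$ that deletes $A$ by (b). If $c(d_J)<0$, then $1_{A'}+d_J=1_A-\sum_{j\in J}y_j$ likewise deletes $A'$. Both conclusions contradict survival. ∎

### 5.3 The Algorithm

Define
$$\Lambda(S)=\Big\{\sum_{x\in S}z_xc_x:\ z_x\in\mathbb Z,\ |z_x|\le m\Big\}.$$
Every subset of the $\eta$-span of $S$ has cost within $mb\eta$ of $\Lambda(S)$. So the items of a span can be left undecided, as their total cost has few approximate values.

Let $\eta_0$ be the least power of two exceeding $\ell$ and every item cost. For each scale $\eta$ and each listed hint $(S,T,\omega)$, the algorithm stores a list of subsets of $P\setminus T$. At scale $\eta_0$ it uses one hint, with $S=\emptyset$ and $T=P$, whose list is $\{\emptyset\}$.

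**Algorithm 1: Lexicographic budgeting (LBA).** Start with the current budget $\emptyset$. For $\eta=\eta_0/2,\eta_0/4,\dots,1/2$, and for each $\eta$-hint $(S,T,\omega)$ of Lemma 6, run the following procedures.

**Refinement.** For each hint $(S',T',\omega')$ of scale $2\eta$:

1. Set $D=P\setminus(T\cup T')$. Let $\mathcal L$ consist of the sets in that hint's list, each intersected with $D$. Prune $\mathcal L$.
2. For each $x\in T'\setminus T$ in turn, add $x$ to $D$, add $A\cup\{x\}$ to $\mathcal L$ for every $A\in\mathcal L$, and prune.
3. Add the resulting sets to the list of $(S,T,\omega)$.

Pruning applies rules (a) and (b) for $(S,T,\omega)$, and then a third rule:

(c) delete $A$ unless $\ell-c(A)$ is within $(2mb+2)\eta$ of $\Lambda(S\cup S')$.

**Completion.** Start with $\mathcal R=\{\emptyset\}$. For each $x\in T$ in turn:

1. Add $R\cup\{x\}$ to $\mathcal R$ for every $R\in\mathcal R$.
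2. While two members have costs in the same bucket $[j\eta/m,(j+1)\eta/m)$, $j\in\mathbb Z$, name them $R,R'$ so that $M(1_R-1_{R'})\le0$, and delete $R$.

**Selection.** Go through the feasible sets $A\cup R$, with $A$ in the list of $(S,T,\omega)$ and $R\in\mathcal R$. Whenever one dominates the current budget, make it the current budget.

After the last scale, return the current budget.

### 5.4 LBA is Smith-consistent

**Theorem 2.** *For lexicographic voters whose votes are listed explicitly, LBA is Smith-consistent and runs in time $2^{O(\log^{13}n\,\log^2m)}N^{O(1)}$.*

*Proof.* Let $\eta^*$ be the power of two with
$$\eta^*\le\ell+\tfrac12-c(B^*)<2\eta^*.$$
Then $1/2\le\eta^*<\eta_0$.

**Refinement keeps $B^*$.** We claim that at each scale $\eta\ge\eta^*$, the list of every correct hint contains $B^*\setminus T$. This holds at $\eta_0$.

At a smaller scale, consider refinement from a correct $2\eta$-hint. The set $B^*\cap D$ is initially in $\mathcal L$, and is regenerated whenever $D$ grows. It survives (a) and (b) by Lemma 7. For (c), write
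$$\ell-c(B^*\cap D)=\big(\ell-c(B^*)\big)+c(B^*\setminus D).$$
The first term lies in $[0,2\eta)$. Since $B^*\setminus D\subseteq T\cup T'$, the second is within $2mb\eta$ of $\Lambda(S\cup S')$. This proves the claim.

**Completion keeps a Smith budget.** Consider a correct hint at scale $\eta=\eta^*$, and let $T_i$ consist of the first $i$ processed items of $T$. We claim that, after these items, some $R\in\mathcal R$ makes $(B^*\setminus T_i)\cup R$ a Smith budget of cost at most $c(B^*)+i\eta/m$.

This holds for $i=0$. When the next item is added, one extension of $R$ represents the same budget as before. If it is deleted, replace it by the set $R'$ that caused the deletion, and repeat as needed. All these replacements stay in one bucket. Each resulting budget therefore costs at most
$$c(B^*)+(i+1)\eta/m\le\ell+\tfrac12,$$
and is feasible because costs are integers. It is not dominated by the budget it replaces, so by (1) it is a Smith budget. This proves the claim.

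**Selection returns a Smith budget.** By the two claims, Selection examines a Smith budget. At that moment, the current budget either is already a Smith budget or is replaced by it. By (1), every later replacement is a Smith budget too.

**Running time.** Rule (c) confines costs to $(2m+1)^{2s}(4mb+4)$ intervals of length $\eta$. By Lemma 7, every pruned list has $m^{O(s)}$ members, whether or not the hints are correct. A stored list is a union of $m^{O(s)}$ pruned lists, so sizes do not accumulate across scales.

Completion uses at most $(2m+1)^s(2m^2b+2)$ buckets. Pruning takes time polynomial in the list size, $m^b$, and $N$, and there are $O(N)$ scales. The total is $m^{O(s)}N^{O(1)}$, where $s=O(b^3\log m)$ and $b^3=O(\log^{13}n)$. ∎

A polynomial-time Turing reduction from SAT would now give a quasi-polynomial algorithm for SAT. Together with Theorem 1, this yields the following.

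**Corollary 1.** *Under ETH, Condorcet-consistent and Smith-consistent budgeting for lexicographic voters with explicitly listed votes are neither polynomial-time solvable nor NP-hard.*

## 6. Weaker Preferences and Partial Orders

LBA also retains the Smith-consistency of SBA. As in [1], domination requires more than half of all votes, including those that do not compare the two budgets.

**Corollary 2.** *Suppose that each voter's strict preference over budgets is contained in the lexicographic order of a given ranking. Then LBA, run on these rankings, returns a member of the Smith set of the original preferences.*

*Proof.* That Smith set remains dominant when preferences are enlarged, so it contains the lexicographic Smith set. ∎

This covers minmax preferences. It also covers the partial-order votes of [1], and the transitive closures of the preferences they induce. There, preferring $B$ to $B'\ne B$ requires each item of $B'\setminus B$ to be below some item of $B\setminus B'$. Any linear extension of the vote therefore prefers $B$ lexicographically.

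## 7. Discussion

For distinct items and explicitly listed votes, Smith-consistency can be extended to transitive voters in quasi-polynomial time, and under ETH it cannot be extended in polynomial time. We close with the limits of these results.

**The exponent.** In terms of $\log N$, the lower bound excludes every exponent below 3, while the algorithm has exponent at most 15. We do not know the right value. LBA is a complexity bound and is not proposed for practical use.

**Small costs.** The lower bound needs finely specified costs. Run Completion on all of $P$, with one bucket for each integer cost up to $\ell$ and infeasible sets discarded, and apply Selection to the survivors. This is the classical knapsack dynamic program with majority comparisons. The argument in Theorem 2 shows that it finds a Smith budget using $O(m(\ell+1))$ comparisons.

**Quantitative budgets.** Shapiro and Talmon also allow quantities written in binary. Treating copies as distinct items can make $m$ exponential in the input length, so Theorem 2 gives no quasi-polynomial bound there. We leave that model open.
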